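# Depth, Heads and Certified Radius: A Tight Law for Majority in Layerwise 1-Lipschitz Transformers without Position Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer whose layers are all 1-Lipschitz certifies an ℓ₂ radius from its output margin. We ask how large this radius can become when the scores, values and width of unmasked softmax attention may be chosen freely. For majority on $N$ words, with $L$ attention layers, $H$ heads per layer and no position embeddings, the best worst-case radius is
$$\Theta\Big(\min\Big\{1,\ \frac{L+\sqrt{LH}}{\sqrt N}\Big\}\Big),$$
although the median certifies radius 1. The depth term is attained with uniform attention, and the head term with nonlinear, query-gated values. With position embeddings, a polynomial barrier remains if scores are bounded and the layers are 1-Lipschitz at all lengths from $N$ to $2N$. Position embeddings, gated values and scores of range $O(\log N)$ together give radius $\Omega(1/\log N)$ at depth $O(\log N)$. The One-Lipschitz Self-Attention (OLSA) Transformer, with its prescribed scaling and bounded tokens, certifies only $O(1/\sqrt N)$ at every depth.

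## 1 Introduction

Lipschitz constraints offer a cheap route to certified robustness: once every layer is nonexpansive, one forward pass yields a certificate. The OLSA paper (Anonymous) brings this approach to Transformers. It combines additive scores, orthogonal weights and a rescaled output, and it notes that the rescaling trades sharp attention against signal strength. One might hope to remove this loss with a better score function or a tighter bound on each layer.

In this work, we determine how much all such improvements can achieve on the simplest model of sentiment classification. Each of $N$ words is positive or negative, the two words are embedded as $\pm1$, and the label is the majority. Pooling alone solves this task, but certifies only radius $1/\sqrt N$ on nearly balanced sentences. The median is also 1-Lipschitz, and it certifies radius 1.

We show that softmax attention without masks or position embeddings closes this gap slowly. With $L$ layers of $H$ heads, the best gain over pooling is of order $L+\sqrt{LH}$, until the radius saturates. A constant radius therefore requires $L=\Omega(\sqrt N)$ or $LH=\Omega(N)$. This holds even when the exact Lipschitz constant of each layer is used.

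The proof rests on two observations. First, the output of a layer is a rational function of a word count, with at most $H$ poles. A layer that reacts strongly to one replaced word must therefore react proportionally to the replacement of $\Omega(N/H)$ words. Second, a nonexpansive layer can afford this larger reaction only by moving the representations of the two words closer together. Their distance never grows again, so all layers draw on one budget.

**Technical contributions.**

- For models without position embeddings, we bound the effect of exchanging two frequent words, with no assumption on scores, weights or width (Theorem 4.1).
- We give matching constructions. They determine the optimal worst-case and average radii of such models on majority, up to absolute constants (Theorems 4.2 and 4.3). The construction for $H>L$ uses nonlinear, query-gated values.
- With position embeddings, we prove a depth-independent barrier for OLSA with bounded tokens, and a barrier for bounded-score layers that are 1-Lipschitz at lengths $N$ to $2N$. Gated attention with logarithmic scores escapes both (Theorems 5.1–5.3).

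## 2 Related Work

**Lipschitz attention.** Kim et al. (2021) and Castin et al. (2024) estimate the Lipschitz constants of particular attention maps. Furuya et al. (2026) prove universal approximation for Transformers that are 1-Lipschitz in the query and Lipschitz in the context. Their layers need not be nonexpansive on the whole sequence. We take nonexpansiveness as given and optimize the margin over all attention maps of a given size.

**Limits of layerwise certificates.** Huster et al. (2018) and Anil et al. (2019) showed that constraining each layer can cost expressiveness. The closest earlier work is Zhang et al. (2022). They prove that norm-bounded networks with elementwise activations certify an $\ell_\infty$ radius of only $O(1/N)$ on nonconstant symmetric Boolean functions. They also show that MaxMin networks compute order statistics at logarithmic depth. We borrow their use of symmetric functions as a test. The preprint *Depth Bounds for 1-Lipschitz Neural Networks* (arXiv:2612.49038) derives lower bounds by following the lengths and angles of input differences through the hidden layers.

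**Lower bounds for attention.** Hahn (2020) bounds the influence of one token, with a constant that depends on the weights and grows exponentially with depth. Kozachinskiy et al. (2026), Hsu (2026) and Rajaraman et al. (2026) treat heads as rational functions to limit what one layer can compute. We use the same representation, but bound margins at every depth, on a task that one head already computes.

**Borrowed techniques.** Our hybrid argument follows Bennett et al. (1997), and our first construction uses the inversion about the mean of Grover (1996). The interpolation lemma is a discrete Bernstein-type inequality in the spirit of Paturi (1992). We also use skew-symmetric updates (Haber and Ruthotto, 2017) and gradient steps on convex potentials (Meunier et al., 2022).

## 3 Background

We write $|\cdot|$ for the Euclidean norm and $\bar x=\frac1N\sum_i x_i$. The map $\operatorname{clip}_\eta$ projects onto $[-\eta,\eta]$. The letter $c$ denotes positive absolute constants. Lipschitz constants of sequence maps refer to the Frobenius norm.

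### 3.1 Layerwise 1-Lipschitz Transformers

**Definition 3.1 (Layer).** A layer with $H$ heads is a map
$$F(X)_i=g(x_i)+\sum_{h=1}^H\frac{\sum_j e^{s_h(x_i,x_j)}\,v_h(x_i,x_j)}{\sum_j e^{s_h(x_i,x_j)}}.$$
The real-valued scores $s_h$ and the vector-valued maps $g,v_h$ are arbitrary, and may be chosen with knowledge of $N$. A layer with no heads is *tokenwise*.

This form includes dot-product, additive and distance attention, along with output projections, gates, pre-normalization and the residual connection. A feed-forward block applied after attention is a separate, tokenwise layer.

**Definition 3.2 (Model).** An *$(L,H)$-model* $f$ consists of a sequence of layers, the pooling $X\mapsto N^{-1/2}\sum_i x_i$, and a 1-Lipschitz scalar readout. At most $L$ layers have heads, and each has at most $H$. Every layer is 1-Lipschitz on $\mathcal D^N$, for some set $\mathcal D$ containing all tokens that reach that layer on any sentence.

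The model predicts the sign of $f(X)$, and its *certified radius* is $|f(X)|$. For two logits $T_1,T_2$, taking $f=(T_1-T_2)/\sqrt2$ recovers the certificate of the OLSA paper. Our impossibility results allow any $\mathcal D$. Our constructions are 1-Lipschitz on the whole space.

**Rescaling.** Suppose the layers $F_\ell$ have Lipschitz bounds $\lambda_\ell$, and put $\Pi_\ell=\lambda_1\cdots\lambda_\ell$. The maps $X\mapsto F_\ell(\Pi_{\ell-1}X)/\Pi_\ell$ are 1-Lipschitz layers. Their composition is the original one divided by the full product. Definition 3.2 thus covers every certificate obtained by multiplying such layer constants.

### 3.2 Interpolation of Rational Functions

**Lemma 3.1.** *There are absolute constants $\omega_j\ge0$ with $\sum_{j\ge0}\omega_j\le3/2$ such that the following holds. Let $J,q\ge1$ be integers, and set $z_0=q$ and $z_j=3(2j-1)q$ for $1\le j\le J$. Let*
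$$R(z)=\sum_{h=1}^J\frac{u_h}{1+\beta_hz^2},\qquad \beta_h\le\frac1{54J^2q^2},$$
*where the $u_h$ are vectors and all denominators are positive on $[1,z_J]$. Then $|R(1)|\le\sum_{j=0}^J\omega_j|R(z_j)|$.*

The proof is in Appendix A. The nodes and weights do not depend on the poles. If every row of a matrix function has this form, each with its own poles, Minkowski's inequality therefore gives
$$\|R(1)\|_F\le\tfrac32\max_j\|R(z_j)\|_F.\tag{1}$$

## 4 The Optimal Radius without Position Embeddings

We first define the task, then prove the barrier and give two constructions. Combining them yields the overall law.

### 4.1 The Majority Task

Let $N$ be odd. A sentence is $w\in\{\pm1\}^N$, with label $\operatorname{maj}(w)=\operatorname{sign}(\bar w)$. Any two word embeddings at distance 2 give the same problem, since a tokenwise layer can convert between the two encodings.

**Definition 4.1.** For odd $k$ with $1\le k\le N$, let
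$$r_k(N,L,H)=\sup_f\ \min_{w:\,|\sum_iw_i|\ge k}\operatorname{maj}(w)f(w),$$
where $f$ ranges over $(L,H)$-models. Let $\bar r(N,L,H)$ be the supremum of $\mathbb E|f(w)|$, for uniform $w$, over the $(L,H)$-models that classify every sentence correctly.

Thus $r_1$ is the worst-case radius, and $\bar r$ corresponds to the average radius reported for OLSA. Pooling alone gives $r_k\ge k/\sqrt N$. Over all 1-Lipschitz functions the optimum is $\sqrt k$, attained by summing the middle $k$ order statistics and dividing by $\sqrt k$.

### 4.2 The Influence of a Frequent Word

**Theorem 4.1.** *Let $f$ be an $(L,H)$-model over any vocabulary. Suppose the sentence $X$ contains at least $m\ge1$ copies of each of two tokens $a\ne b$. Let the sentence $X'$ result from replacing one $a$ by $b$. Then*
$$|f(X)-f(X')|\le\frac{1+9L+18\sqrt{LH}}{\sqrt m}\,|a-b|.$$

To see the idea, let $D$ and $D_+$ be the distances between the representations of $a$ and $b$ before and after a layer. We show that the layer adds at most
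$$\frac{9D+18\sqrt{H(D^2-D_+^2)}}{\sqrt m}$$
to the effect of the replacement on the rest of the sequence. The losses $D^2-D_+^2$ are nonnegative and sum to at most $|a-b|^2$. This is why the head term is $\sqrt{LH}$, where separate worst-case bounds for each layer would give $L\sqrt H$. Appendix B has the full proof.

### 4.3 Two Constructions

**Theorem 4.2.** *For each $L\ge1$, there are models of width two that satisfy*
$$\operatorname{maj}(w)f(w)\ge c\sqrt N\min\{\Gamma|\bar w|,\,1/\Gamma\}\quad\text{for all }w\in\{\pm1\}^N\tag{2}$$
*with the following parameters:*

*(a) $\Gamma=L$, using $L$ attention layers, each with one uniform head and linear values;*

*(b) $\Gamma=\sqrt{LK}$ for any odd $K\ge1$, using $L$ attention layers with $2K$ heads each.*

Both models accumulate a multiple of $\bar w$ over the layers and clip it. The first alternates inversion about the mean with a scalar activation. The second adds a steep function of the word count, and pairs this with a skew-symmetric correction that keeps the layer nearly nonexpansive. The correction vanishes on actual sentences. See Appendix C.

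### 4.4 The Overall Law

**Theorem 4.3.** *Let $1\le k\le N$ with $k,N$ odd, let $L,H\ge1$, and put $\Lambda=L+\sqrt{LH}$. For majority without position embeddings,*
$$r_k(N,L,H)=\Theta\Big(\min\Big\{\sqrt k,\ \frac{k\Lambda}{\sqrt N}\Big\}\Big),\qquad \bar r(N,L,H)=\Theta\big(\min\{\Lambda,\,N^{1/4}\}\big),$$
*with absolute implied constants.*

The proof is in Appendix D.

**Remark.** (1) When $H\le L$, one uniform head per layer is optimal up to a constant. In this range, no choice of attention scores improves the order of the radius. (2) Construction (b) uses values that are nonlinear in the key and gated by the query. We do not know whether linear values can attain the term $\sqrt{LH}$. The barrier applies to both kinds.

**Comparison with Zhang et al. (2022).** Their $\ell_\infty$ barrier concerns elementwise activations and is removed by GroupSort. Our $\ell_2$ barrier allows every 1-Lipschitz tokenwise map, including GroupSort networks of unlimited size. It arises from the way softmax heads exchange information between tokens.

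## 5 The Effect of Position Embeddings

Position embeddings make all tokens distinct, so Theorem 4.1 no longer gives a useful bound. We examine three settings in which they are allowed.

### 5.1 The OLSA Transformer

An OLSA head has values $W_h^Vx_j$ and scores
$$s_{ij}^h=\alpha_1^{-1}W_h^S\,\sigma\big((W_h^Qx_i+W_h^Kx_j)/2\big).$$
The stacked matrices $W^Q,W^K,W^V$ are orthogonal, $|W_h^S|=1$, and $\sigma$ is 1-Lipschitz. The layer $F$ concatenates the heads and divides by $\alpha_2$. For tokens of norm at most $B$, the prescribed divisor is $\alpha_2=1+BN/(4\alpha_1)$. The residual block is $\frac12X+\frac12F(X)$.

**Theorem 5.1.** *Let $N\ge81$. Let $f$ consist of any number of these blocks and 1-Lipschitz tokenwise layers, followed by the pooling and readout of Definition 3.2. Each block may have any $\alpha_1>0$ and any number of heads. Suppose $X,X'$ differ in one row, and on both inputs all tokens entering a block have norm at most $B$. Then*
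$$|f(X)-f(X')|\le\frac{9}{\sqrt N}\|X-X'\|_F.$$

See Appendix E; the proof does not use the Lipschitz bound stated for OLSA. Summing over $k$ replacements shows that OLSA's worst-case radius on majority with gap $k$ is at most $9k/\sqrt N$. At any depth, and with any position embeddings, it gains at most a factor of 9 over pooling alone.

### 5.2 Bounded Scores

**Theorem 5.2.** *Let $N\ge2$, and let $f$ be an $(L,H)$-model whose layers are 1-Lipschitz on $\mathcal D^n$ for every $N\le n\le2N$. Suppose the scores have range at most $S$, meaning $|s_h(x,y)-s_h(x,y')|\le S$ on $\mathcal D$. If the sentences $X,X'$ differ in one row, then*
$$|f(X)-f(X')|\le\frac{1+45LHe^{S/2}}{\sqrt{N-1}}\,\|X-X'\|_F.$$

See Appendix F. Every nonconstant labelling of all sentences has two neighbors with different labels. With bounded word embeddings, a constant worst-case radius on any such task therefore requires $LHe^{S/2}=\Omega(\sqrt N)$. We do not claim that this bound is tight.

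### 5.3 Sharp Scores

**Theorem 5.3.** *Let $N\ge3$ be odd. Give token $i$ the embedding $(w_i,\pi_i)$, where the vectors $\pi_i$ have pairwise distances at least 1. There is an $(O(\log N),1)$-model, with nonlinear gated values and score range $O(\log N)$, such that*
$$\operatorname{maj}(w)f(w)\ge c/\log N\quad\text{for all }w\in\{\pm1\}^N.$$
*Its layers are globally 1-Lipschitz, including in the position coordinates, at every length from $N$ to $2N$.*

The model simulates a sorting network (Appendix G). By Theorem 4.3, a single-head model without positions needs depth $\Omega(\sqrt N/\log N)$ for the same radius. Positions thus reduce the required depth exponentially, even though the label ignores word order.

## 6 Conclusion

Without position embeddings, layerwise 1-Lipschitz softmax attention improves the certified radius of pooling on majority by a factor of order $L+\sqrt{LH}$, up to saturation. OLSA, under its stated scaling and token bound, gains at most a constant. Sharp positional attention comes within a logarithm of the worst-case optimum. The exact trade-off for positional models with bounded scores remains open.

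## References

M. Ajtai, J. Komlós, and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 1983.

C. Anil, J. Lucas, and R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.

Anonymous. Certifiably robust Transformers with 1-Lipschitz self-attention. Manuscript.

C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.

V. Castin, P. Ablin, and G. Peyré. How smooth is attention? *ICML*, 2024.

*Depth Bounds for 1-Lipschitz Neural Networks*. arXiv:2612.49038.

T. Furuya, D. Murari, and C.-B. Schönlieb. Approximation theory for Lipschitz continuous Transformers. arXiv:2602.15503, 2026.

L. Grover. A fast quantum mechanical algorithm for database search. *STOC*, 1996.

E. Haber and L. Ruthotto. Stable architectures for deep neural networks. *Inverse Problems*, 2017.

M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 2020.

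D. Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

T. Huster, C.-Y. J. Chiang, and R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. arXiv:1807.09705, 2018.

H. Kim, G. Papamakarios, and A. Mnih. The Lipschitz constant of self-attention. *ICML*, 2021.

A. Kozachinskiy, T. Steifer, and P. Wałęga. Parity, sensitivity, and Transformers. arXiv:2602.05896, 2026.

L. Meunier, B. Delattre, A. Araujo, and A. Allauzen. A dynamical system perspective for Lipschitz neural networks. *ICML*, 2022.

R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.

R. Rajaraman, R. Sundaram, and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

B. Zhang, D. Jiang, D. He, and L. Wang. Rethinking Lipschitz neural networks and certified robustness: A Boolean function perspective. *NeurIPS*, 2022.

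## A Proof of Lemma 3.1

Let $Q(z)=\prod_h(1+\beta_hz^2)$. Then $QR$ is a polynomial in $z^2$ of degree less than $J$. Lagrange interpolation gives
$$R(1)=\sum_{j=0}^JR(z_j)\,\frac{Q(z_j)}{Q(1)}\prod_{i\ne j}\frac{z_i^2-1}{z_i^2-z_j^2}.$$
In the quotient $Q(z_j)/Q(1)$, a factor with $\beta_h\le0$ is at most 1, and any other factor is at most $e^{\beta_hz_j^2}$. Hence
$$0<Q(z_j)/Q(1)\le\exp\big(z_j^2/(54Jq^2)\big).$$
We bound $z_i^2-1$ by $z_i^2$ and use the product $\cos(\pi x/2)=\prod_{i\ge1}\big(1-x^2/(2i-1)^2\big)$.

For $j=0$, the coefficient of $R(z_0)$ has absolute value at most $e^{1/54}/\cos(\pi/6)<1.2=:\omega_0$.

For $j\ge1$, put $n=2j-1$. Dividing the cosine product by its $j$th factor and letting $x\to n$ gives
$$\prod_{i\ge1,\ i\ne j}\Big|1-\frac{n^2}{(2i-1)^2}\Big|=\frac{\pi n}4.$$
Since $\sum_{i>J}(2i-1)^{-2}\ge1/(4J+2)\ge1/(6J)$, the factors with $i>J$ have product at most $e^{-n^2/(6J)}$. Therefore
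$$\prod_{1\le i\le J,\ i\ne j}\frac{z_i^2}{|z_i^2-z_j^2|}\le\frac4{\pi n}e^{-n^2/(6J)}.$$
The exponential cancels the bound $Q(z_j)/Q(1)\le e^{n^2/(6J)}$. The node $z_0$ contributes a further factor of at most $1/(9n^2-1)\le1/(8n^2)$. So we may take $\omega_j=1/(2\pi n^3)$, and $\sum_{j\ge1}\omega_j<0.2$. ∎

## B Proof of Theorem 4.1

Put $\delta=|a-b|$. The case $m=1$ follows because $f$ is 1-Lipschitz, so assume $m\ge2$. Fix sets $I_a,I_b$ of $m$ positions holding $a$ and $b$, with the replaced position $i_0$ in $I_a$. Layers are permutation equivariant. On input $X$, every hidden state is therefore constant on $I_a$ and constant on $I_b$.

Steps 1–3 concern a single layer $F$. In them, $X$ denotes the input of that layer, and $a,b$ denote its values on $I_a,I_b$. Let $D=|a-b|$, and let $D_+$ be the corresponding distance in $F(X)$.

**Step 1: $\Delta:=D^2-D_+^2\ge0$.** Exchange a row in $I_a$ with a row in $I_b$. The input moves by $\sqrt2D$ and the output by $\sqrt2D_+$.

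**Step 2: replacing many words.** Let $\rho_i(t)$ be the output for the query $x_i$ when, among the keys, the multiplicity of $b$ is raised by $t$ and that of $a$ is lowered by $t$. Each head is a ratio of affine functions of $t$. Its denominator is positive at $t=\pm m$, and hence on $[-m,m]$.

Let $\rho(t)$ be the matrix with these rows, so that $\rho(0)=F(X)$. Write $\rho_a,\rho_b$ for its rows in $I_a,I_b$. We claim that, for integers $|t|\le m/2$,
$$E:=\|\rho(t)-\rho(0)\|_F\le\frac{4|t|D}{\sqrt m}+\sqrt{2|t|\Delta}.\tag{3}$$

By symmetry take $t>0$. The rows $\rho_a,\rho_b$ each occur at least $m$ times, so both $|\rho_a(t)-\rho_a(0)|$ and $|\rho_b(t)-\rho_b(0)|$ are at most $E/\sqrt m$.

Replace $t$ rows in $I_a$ by $b$. The squared input distance is $tD^2$. In the squared output distance, the untouched rows contribute
$$E^2-t|\rho_a(t)-\rho_a(0)|^2\ge E^2/2.$$
Each replaced row contributes
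$$|\rho_b(t)-\rho_a(0)|^2\ge D_+^2-2D_+|\rho_b(t)-\rho_b(0)|\ge D_+^2-2DE/\sqrt m.$$
Since $F$ is 1-Lipschitz, $E^2\le2t\Delta+4tDE/\sqrt m$. This implies (3).

**Step 3: replacing one word.** We show that
$$\|\rho(1)-\rho(0)\|_F\le\frac{6D+3\sqrt{18H\Delta}}{\sqrt m}.\tag{4}$$
Define
$$R(z)=\frac1z\Big[\rho\Big(\frac{1+z}2\Big)-\rho\Big(\frac{1-z}2\Big)\Big],$$
so that $R(1)=\rho(1)-\rho(0)$. For odd $z$ with $1\le z\le m-1$, two applications of (3) give
$$\|R(z)\|_F\le4D/\sqrt m+2\sqrt{\Delta/z}.\tag{5}$$
If $m<6H$, then (5) at $z=1$ already gives (4).

Otherwise, let $q$ be the largest odd integer not exceeding $m/(6H)$. Then $q\ge m/(18H)$. At $t=(1+z)/2$, each head in each row has the form $(\alpha+\beta z)/(1+\gamma z)$, with positive denominator for $|z|\le m$. Its contribution to $R$ is
$$\frac{2(\beta-\alpha\gamma)}{1-\gamma^2z^2}.$$
Lemma 3.1 applies with $J=H$, because $-\gamma^2\le0$. All its nodes are odd and lie in $[q,m-1]$. Now (1) and (5) give (4).

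**Step 4: summing over layers.** Let $X_\ell,X'_\ell$ be the states after $\ell$ layers. Let $Z_\ell$ be $X_\ell$ with row $i_0$ overwritten by the common value on $I_b$. Put $e_\ell=\|X'_\ell-Z_\ell\|_F$, so that $e_0=0$. For the next layer $F$,
$$e_{\ell+1}\le e_\ell+\|F(Z_\ell)-Z_{\ell+1}\|_F.$$
Row $i\ne i_0$ of the last difference is $\rho_i(1)-\rho_i(0)$, and row $i_0$ is $\rho_b(1)-\rho_b(0)$. Its norm is thus at most $\sqrt2\,\|\rho(1)-\rho(0)\|_F$. This is zero for a tokenwise layer. For any other layer, (4) bounds it by $(9\delta+18\sqrt{H\Delta_\ell})/\sqrt m$.

By Step 1, the losses $\Delta_\ell$ are nonnegative and sum to at most $\delta^2$. Cauchy–Schwarz over the attention layers bounds the final error by
$$e\le\delta\,(9L+18\sqrt{LH})/\sqrt m.$$
Pooling is 1-Lipschitz, and the overwritten row changes the pooled vector by at most $\delta/\sqrt N$. Hence $|f(X)-f(X')|\le e+\delta/\sqrt m$. ∎

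## C Proof of Theorem 4.2

### C.1 Part (a)

Let $\eta=1/(8L)$ and $a_\ell=1-4\eta\ell$, so that $a_0=1$ and $a_L=1/2$. Duplicate each input to obtain tokens $(w_i,x_i)$ with $x_i=w_i$. Attention layer $\ell$ applies the isometry $x_i\mapsto2\bar x-x_i$. It is followed by the scalar map defined by
$$\phi_\ell(-a_{\ell-1}w+y)=a_\ell w+\operatorname{clip}_\eta(y)\qquad(w=\pm1,\ |y|\le3\eta).$$
Extend $\phi_\ell$ by $\phi_\ell(x)=-x$ between these two intervals, and by constants outside them. The extension is continuous because $a_\ell+\eta=a_{\ell-1}-3\eta$. Hence it is 1-Lipschitz.

If $|\bar w|\le\eta$, induction shows that $x_i=a_\ell w_i+y_\ell$ after round $\ell$, where
$$y_0=0,\qquad y_\ell=\operatorname{clip}_\eta(y_{\ell-1}+2a_{\ell-1}\bar w).$$
In this case $\operatorname{maj}(w)\,y_L\ge\min\{L|\bar w|,\eta\}$.

Choose a 1-Lipschitz $\psi:\mathbb R\to[-\eta,\eta]$ with $\psi(\pm\frac12+y)=y$ for $|y|\le\eta$. It exists because $1-2\eta\ge2\eta$. Apply $(w,x)\mapsto2w+\psi(x)$ and pool. The first and last tokenwise maps have Lipschitz bounds $\sqrt2$ and $\sqrt5$, so rescaling gives
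$$f=\sqrt{N/10}\,\big(2\bar w+\overline{\psi(x)}\big).$$
If $|\bar w|\le\eta$, then $\overline{\psi(x)}=y_L$. If $|\bar w|>\eta$, the bracket has the sign of $\bar w$ and magnitude at least $\eta$. Both cases give (2). ∎

### C.2 Part (b)

In this proof, gradients and norms on $\mathbb R^N$ refer to the inner product $\frac1N\sum_iu_iv_i$. This normalization does not change the Lipschitz constant of a layer.

**Step 1: a steep polynomial.** Let
$$\chi(t)=\frac{\sin(K\arcsin(t/2))}{Kt/2}=\frac1K\sum_{|j|\le(K-1)/2}\cos\big(2j\arcsin(t/2)\big).$$
This is an even polynomial of degree $K-1$, with $\chi(0)=1$. On $[-1,1]$, the sum gives $|\chi|\le1$ and $|\chi'|\le K$. The quotient gives $|\chi|\le2/(K|t|)$, and $|\chi'|\le4/|t|$ when $K|t|\ge1$. Writing $u=1+K|t|$, we obtain $|\chi|\le3/u$ and $|\chi'|\le5K/u$.

Define $\phi(t)=\frac{\sqrt K}{66}\int_0^t\chi^2$, an odd polynomial of degree $2K-1$. Then
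$$|\phi'|\le\frac{9\sqrt K}{66u^2},\qquad|\phi''|\le\frac{30K^{3/2}}{66u^2}.\tag{6}$$
Since $\chi\ge1/2$ for $|t|\le1/(2K)$, we also have
$$\phi(t)\ge c\min\{\sqrt K\,t,\ 1/\sqrt K\}\qquad(0\le t\le1).\tag{7}$$

**Step 2: a steep function with a small gradient.** For $\theta\in\mathbb R^N$, put
$$V=\overline{\sin\theta},\qquad\tau=\overline{\cos^2\theta},\qquad\Omega=1+K\tau,\qquad t=V/\Omega,\qquad G=\phi(t).$$
Direct differentiation gives
$$\|\nabla V\|=\sqrt\tau,\quad\|\nabla\Omega\|\le2K\sqrt\tau,\quad\|\nabla^2V\|\le1,\quad\|\nabla^2\Omega\|\le2K.$$
Also $\sqrt\tau/\Omega\le1/(2\sqrt K)$. Differentiating $\Omega t=V$ yields
$$\Omega\nabla t=\nabla V-t\nabla\Omega,$$
$$\Omega\nabla^2t=\nabla^2V-t\nabla^2\Omega-\nabla t\otimes\nabla\Omega-\nabla\Omega\otimes\nabla t.$$
Hence $\|\nabla t\|\le u/\sqrt K$ and $\|\nabla^2t\|\le4u$. By (6),
$$\|\nabla G\|\le1,\qquad\|\nabla^2G\|\le\tfrac{30+36}{66}\sqrt K=\sqrt K.$$

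**Step 3: a nearly nonexpansive update.** Let $\epsilon=L^{-1/2}$ and $\eta=(LK)^{-1/2}$. On the convex set $\mathbb R^N\times[-\eta,\eta]^N$, consider
$$(\theta_i,y_i)\mapsto\big(\theta_i-\epsilon\bar y\,(\nabla G)_i,\ \ \bar y+\epsilon G\big).\tag{8}$$
This map factors through the nonexpansive map $(\theta,y)\mapsto(\theta,\bar y)$. In the variables $(\theta,\bar y)$, its derivative is
$$I+\epsilon A-\epsilon\bar y\,(\nabla^2G\oplus0),$$
where $A(\xi,\upsilon)=(-\upsilon\nabla G,\langle\nabla G,\xi\rangle)$. The operator $A$ is skew-adjoint with norm at most 1. The Lipschitz constant of (8) is therefore at most
$$\sqrt{1+\epsilon^2}+\epsilon\eta\sqrt K\le1+\frac3{2L}.$$

**Step 4: realization by $2K$ heads.** Choose distinct $\gamma_1,\dots,\gamma_{2K}\in(0,1)$, and put $Q(t)=\prod_h(1+\gamma_ht)$. Modify (8) by dividing both of its $\epsilon$-terms by $Q(t)$.

As the $\gamma_h$ tend to zero, $Q\to1$ in $C^1[-1,1]$. The derivative of the modified map then converges uniformly, because the $\epsilon$-terms are smooth and periodic in $\theta$ and $y$ is bounded. Fix the $\gamma_h$ so small that $Q\le2$ and the Lipschitz constant is at most $1+2/L$.

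Give head $h$ the score $\log\kappa_h(\theta_j)$, where
$$\kappa_h(\theta)=1+K\cos^2\theta+\gamma_h\sin\theta>0.$$
With the values $(1+K\cos^2\theta_j,\ y_j)/\kappa_h(\theta_j)$, this head outputs
$$\frac{(1,\ \bar y/\Omega)}{1+\gamma_ht}.$$
Moreover,
$$\bar y\,(\nabla G)_i=\frac{\bar y}\Omega\big(\phi'(t)\cos\theta_i+Kt\phi'(t)\sin2\theta_i\big).$$
The polynomials $\phi$, $\phi'$ and $t\phi'$ have degree less than $2K$. Their quotients by $Q$ are therefore linear combinations of the functions $(1+\gamma_ht)^{-1}$.

Absorb these coefficients, and the gates $\cos\theta_i$ and $\sin2\theta_i$, into the values. This realizes both $\epsilon$-terms with $2K$ heads. To avoid an extra head for the term $\bar y$ in the second coordinate of (8), replace that term by the skip connection $y_i$. This only adds the identity map on the orthogonal component $y-\bar y$, so the Lipschitz bound is unchanged.

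**Step 5: behavior on sentences.** Start from $(\theta_i,y_i)=(\pi w_i/2,0)$. Apply the layer of Step 4 a total of $L$ times, clipping each $y_i$ to $[-\eta,\eta]$ before and after each application. Absorbing the preceding clip into the layer makes its Lipschitz bound global.

On a sentence, $\cos\theta_i=0$ for every $i$, so $\nabla G=0$ and $t=\bar w$. Thus $\theta$ never changes. All the $y_i$ are equal and evolve by
$$y\mapsto\operatorname{clip}_\eta\big(y+\epsilon\phi(\bar w)/Q(\bar w)\big).$$
By (7), the final value satisfies
$$\operatorname{maj}(w)\,y\ge\min\big\{\eta,\tfrac12\sqrt L\,\phi(|\bar w|)\big\}\ge c\min\big\{\sqrt{LK}\,|\bar w|,\ (LK)^{-1/2}\big\}.$$
Pooling the $y$ coordinate multiplies this by $\sqrt N$. Rescaling costs a factor of at most $\frac\pi2(1+2/L)^L\le\frac\pi2e^2$. ∎

## D Proof of Theorem 4.3

**Step 1: upper bounds on the radii.** Draw $w^+$ uniformly among sentences with sum $k$. Flip $k$ of its positive entries, chosen uniformly. The result $w^-$ is uniform among sentences with sum $-k$. We claim that
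$$\tfrac12|f(w^+)-f(w^-)|\le\min\{\sqrt k,\ 36k\Lambda/\sqrt N\}.\tag{9}$$
The first bound holds because $|w^+-w^-|=2\sqrt k$. It implies the second when $k>N/2$. If $k\le N/2$, every intermediate sentence has at least $N/4$ copies of each word, and $k$ applications of Theorem 4.1 give the second bound.

Inequality (9) bounds $r_k$. It also bounds the conditional mean of $\operatorname{maj}(w)f(w)$ given $|\sum_iw_i|=k$. Since $\mathbb E|\sum_iw_i|\le\sqrt N$, Jensen's inequality gives $\bar r\le\min\{N^{1/4},36\Lambda\}$.

**Step 2: choosing a construction.** For every $t\in[1,\Lambda]$, Theorem 4.2 supplies an $(L,H)$-model with $\Gamma\in[t/4,t]$.

If $t\le4L$, use part (a) at depth $\min\{L,\lfloor t\rfloor\}$. Otherwise $\sqrt{LH}\ge t-L>3t/4$, so $1\le t^2/(4L)\le H/2$. Use part (b) with the largest odd $K\le t^2/(4L)$, which is at least $t^2/(12L)$.

**Step 3: lower bounds on the radii.** For $r_k$, take $t=\min\{\Lambda,\sqrt{N/k}\}$. Then (2) gives radius at least $c\Gamma k/\sqrt N$ whenever $|\bar w|\ge k/N$.

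For $\bar r$, take $t=\min\{\Lambda,N^{1/4}\}$. By the Paley–Zygmund inequality, $|\bar w|\ge1/(2\sqrt N)$ with probability at least $3/16$. On this event, (2) gives radius at least $c\Gamma/2$. ∎

## E Proof of Theorem 5.1

**Step 1: derivative bounds.** First suppose that $\sigma$ is smooth. Put $\tau=B/\alpha_1$ and $\kappa=\min\{e^\tau,N\}$, so that $\alpha_2=1+N\tau/4$.

Scores in one row differ by at most $\tau$, so every attention weight is at most $\kappa/N$. Each attention matrix has row sums 1 and column sums at most $\kappa$. Its spectral norm is therefore at most $\sqrt\kappa$. Each of its columns has norm at most $\kappa/\sqrt N$.

In a direction $U=(u_i)$, the derivative of $s^h_{ij}$ has magnitude at most $(|W^Q_hu_i|+|W_h^Ku_j|)/(2\alpha_1)$. Every value lies within $2B$ of the head's output. Before division by $\alpha_2$, the derivative of head $h$ at row $i$ thus has norm at most
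$$\sum_jp^h_{ij}\big(|W_h^Vu_j|+\tau|W_h^Ku_j|\big)+\tau|W_h^Qu_i|,$$
where $p^h_{ij}$ are the attention weights. By orthogonality, the derivative $\mathcal J$ of $F$ satisfies
$$\frac{\|\mathcal JU\|_F}{\|U\|_F}\le\frac{(1+\tau)\sqrt\kappa+\tau}{\alpha_2}\le1.\tag{10}$$
If $U$ has only one nonzero row, it also satisfies
$$\frac{\|\mathcal JU\|_F}{\|U\|_F}\le\frac{(1+\tau)\kappa/\sqrt N+\tau}{\alpha_2}\le\frac9{\sqrt N}.\tag{11}$$

The last inequalities in (10) and (11) follow from three estimates:

- For $\tau\le1$, convexity gives $(1+\tau)e^\tau+\tau\le1+2e\tau\le\alpha_2$.
- For $\tau\ge1$, the numerator in (10) is at most $(2\sqrt N+1)\tau\le N\tau/4$, and $(1+\tau)\kappa\le2N\tau\le8\alpha_2$.
- For all $\tau$, we have $\tau/\alpha_2\le4/N\le1/\sqrt N$.

**Step 2: finite differences.** Average the derivative along the segment between the two inputs of a layer. This gives a linear map $\mathcal J$ that satisfies (10) and (11) and sends the input difference to the output difference. For nonsmooth $\sigma$, mollify it and take a convergent subsequence of these matrices.

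For a tokenwise layer, each row's input difference is sent to its output difference by a linear contraction of rank at most one. Together these form a contraction that acts row by row.

**Step 3: a nonincreasing potential.** Write the difference of the hidden states as $A+E$, with $A$ supported on the changed row. Initially $E=0$. At a block, update
$$A\mapsto\tfrac12A,\qquad E\mapsto\tfrac12(E+\mathcal JE)+\tfrac12\mathcal JA.$$
At a tokenwise layer, apply the rowwise contraction to both parts.

By (10) and (11), the quantity $\|E\|_F+9\|A\|_F/\sqrt N$ never increases. It starts at $9\|X-X'\|_F/\sqrt N$, and at the end it bounds the difference of the pooled vectors. ∎

## F Proof of Theorem 5.2

Let $\delta=\|X-X'\|_F$.

**Step 1: one layer.** Fix $N-1$ background tokens and two tokens $a,b$ with $|a-b|\le\delta$, all in $\mathcal D$. Let $\rho^a(t)$ be the matrix of outputs at the background tokens when $t$ copies of $a$ are appended. Define $\rho^b(t)$ in the same way.

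Each head in each row has the form $\alpha+\beta t/(1+\gamma t)$, where $0<\gamma\le e^S/(N-1)$. The term $\alpha$ is the same for $a$ and $b$. Hence every row of
$$R(z)=\frac{\rho^a(z^2)-\rho^b(z^2)}{z^2}$$
is a sum of $J=2H$ fractions of the kind in Lemma 3.1. For positive integers $z$ with $z^2\le N$, the Lipschitz property at length $N-1+z^2$ gives $\|R(z)\|_F\le\delta/z$.

Let $q=\lfloor\sqrt{N-1}/(15He^{S/2})\rfloor$. If $q\ge1$, then $\gamma\le1/(54J^2q^2)$ and $z_J<12Hq\le\sqrt{N-1}$. So (1) gives
$$\|R(1)\|_F\le\frac{3\delta}{2q}\le\frac{45He^{S/2}\delta}{\sqrt{N-1}}=:\varepsilon.$$
If $q=0$, then $\|R(1)\|_F\le\delta\le\varepsilon$ directly.

**Step 2: all layers.** Let $e_\ell$ be the distance between the two hidden states on the $N-1$ rows that initially agree. Compare both states with the hybrid that takes these rows from the first state and the remaining row from the second. Step 1 gives $e_{\ell+1}\le e_\ell+\varepsilon$ at an attention layer. At a tokenwise layer, $e_{\ell+1}\le e_\ell$. The pooled vectors therefore differ by at most $L\varepsilon+\delta/\sqrt N$. ∎

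## G Proof of Theorem 5.3

We use the theorem of Ajtai et al. (1983): $N$ real numbers can be sorted by $T=O(\log N)$ fixed rounds of disjoint comparators. A comparator $(a,b)$ puts the smaller of its two entries at position $a$ and the larger at position $b$.

Let $\lambda=1/(48T)$ and $\zeta=1/(2T)$. Tokens have the form $(x,p)$, initialized to $(\lambda w_i,\pi_i)$. Every layer first clips $x$ to $[-\lambda,\lambda]$. Let $O_a$ be the open ball of radius $1/2$ about $\pi_a$; these balls are disjoint. Consider an arbitrary input of length $n\in[N,2N]$.

**Step 1: one round as one head.** For a comparator $(a,b)$, put
$$u_j=\big(1-2\operatorname{dist}(p_j,\{\pi_a,\pi_b\})\big)_+,\qquad Z=|u|^2+n\zeta/N,$$
$$U_{ab}=\frac1Z\sum_{i:\,p_i\in O_a}\ \sum_{j:\,p_j\in O_b}u_i^2u_j^2\,(x_i-x_j)_+^2.$$
Let $U$ be the sum of the $U_{ab}$ over the round. The layer keeps $p$ and maps $x$ to $x-\nabla_xU$. We have
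$$\partial_iU_{ab}=2u_i^2M_i,\qquad M_i=\frac1Z\sum_ju_j^2\beta_{ij}.$$
Here $\beta_{ij}$ equals $(x_i-x_j)_+$ if $(p_i,p_j)\in O_a\times O_b$, equals $-(x_j-x_i)_+$ if $(p_i,p_j)\in O_b\times O_a$, and is zero otherwise.

A query lies in the balls of at most one comparator. For such a query, use the score $\log(u_j^2+\zeta/N)$ and the value $-2u_i^2u_j^2\beta_{ij}/(u_j^2+\zeta/N)$. For all other queries, use zero scores and values. This realizes the layer with one head of score range $O(\log N)$.

**Step 2: its Lipschitz constant.** For fixed $p$, the function $U_{ab}$ is convex, $C^1$ and piecewise quadratic. Its Hessian form in a direction $\xi$ is at most
$$\frac2Z\sum_{i<j}u_i^2u_j^2(\xi_i-\xi_j)^2\le2\sum_iu_i^2\xi_i^2.$$
Different comparators have disjoint supports, so $0\preceq\nabla_x^2U\preceq2I$. The update is therefore nonexpansive in $x$.

Now fix $x$ and move $p$ along a segment. The update is continuous, because $\beta_{ij}$ can jump only at the finitely many ball crossings, where $u_iu_j=0$. Between crossings, almost everywhere,
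$$\dot M_i=\frac2Z\sum_ju_j(\beta_{ij}-M_i)\dot u_j.$$
Since $|\beta_{ij}|,|M_i|\le2\lambda$, we get $|\dot M_i|\le8\lambda|u||\dot u|/Z$. The derivative of the vector $(2u_i^2M_i)_i$ thus has norm at most $8\lambda|\dot u|+16\lambda|\dot u|$.

Summed over the comparators, $\sum|\dot u|^2\le4\|\dot p\|_F^2$. So the update is $48\lambda$-Lipschitz in $p$. The whole layer has Lipschitz constant at most $1+48\lambda=1+1/T$.

**Step 3: behavior on sentences.** On a sentence, the layer subtracts $\frac2{2+\zeta}(x_a-x_b)_+$ from $x_a$ and adds it to $x_b$. This differs from the exact comparator by at most $\zeta\lambda$ in each entry. Comparators are nonexpansive in the maximum norm. After $T$ rounds, the middle entry $x_*$ is therefore within $\lambda/2$ of $\lambda\operatorname{maj}(w)$.

**Step 4: readout.** Let $u_j=(1-2|p_j-\pi_*|)_+$, where $\pi_*$ is the middle position vector. One more head, with scores $\log(u_j^2+1/N)$, makes every token output $M/\sqrt N$, where
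$$M=\frac{\sum_ju_j^2x_j}{|u|^2+n/N}.$$
Since $|u|/(|u|^2+1)\le1/2$, the function $M$ is $\frac12$-Lipschitz in $x$ and $4\lambda$-Lipschitz in $p$. This layer has Lipschitz constant at most $\sqrt2(\frac12+4\lambda)<1$.

On a sentence, pooling returns $M=x_*/2$. Rescaling the $T$ sorting layers costs a factor of at most $e$. Hence $\operatorname{maj}(w)f(w)\ge\lambda/(4e)\ge c/\log N$. ∎
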